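# DIFFERENTIABLE DENSITY FUNCTIONALS AND THE CHOICE OF NORM

Claude

*Autonomous unpublished manuscript*

**Abstract.** How well a differentiable functional of a density can be estimated depends on the norm in which its remainder is measured. We determine this dependence in two settings. In both, the functional is defined on all of $L_2[0,1]^d$ and its remainder bound holds with the same constant at every point. First, the density is only assumed to be bounded by a known constant, the remainder is quadratic, and the norm is any rearrangement-invariant norm dominated by an $L_p$-norm with $p<2$. The minimax error of the hardest functional has exact order $n^{-1/2}+(\sum_{j\le n}\kappa_j^{-2})^{-1}$, where $\kappa_j$ is the norm of the uniform density on a set of measure $2^{-2^j}$. On the Orlicz scale $L(\log\log L)^b$, all these functionals have uniformly consistent estimators if and only if $b\le 1/2$, and root-$n$ estimators if and only if $b\le 1/4$. For $b<1/4$ there are efficient estimators for which a smoothed bootstrap is valid. Second, for periodic Hölder densities and functionals with $L_2$-bounded derivative and an $L_p$ remainder of order $\gamma$, $1\le p<\gamma<2$, we find the worst-case minimax rate up to logarithmic factors.

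*Key words and phrases:* Differentiable statistical functionals, rearrangement-invariant norms, minimax rates, efficient estimation, smoothed bootstrap.

## 1. Introduction

The differential method of von Mises (1947) reduces the study of an estimator to that of a linear term and a remainder. For a functional $T$ of a density $f$, it starts from an inequality

$$(1.1)\qquad \Big|T(g)-T(f)-\int\Psi_f\,(g-f)\Big|\le L\|g-f\|^\gamma ,$$

in which $g$ is replaced by a density estimator based on a sample $X_1,\dots,X_n$ from $f$. The aim is an expansion

$$(1.2)\qquad T_n-T(f)=\frac1n\sum_{i=1}^n\bar\Psi_f(X_i)+\text{remainder},\qquad \bar\Psi_f=\Psi_f-\int\Psi_f f .$$

Cuevas and Romo (1997) obtained such an expansion for kernel plug-in estimators, with $\gamma=2$, the $L_2$-norm and a twice differentiable $f$. They also proved the validity of the smoothed bootstrap for differentiable distribution functionals. Their paper ends by proposing other norms in (1.1), with $L_1$ as the most promising one.

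At first sight the norm should make little difference. A Hölder density is estimated at the same rate in $L_1$ as in $L_2$, and a density which is merely bounded cannot be estimated uniformly in either norm. We show that the norm is decisive when (1.1) holds for all $f,g\in L_2[0,1]^d$ with a single constant $L$.

Section 2 contains our main result, which uses no smoothness of $f$. Let $\mathcal F_B$ be the class of all densities on $[0,1]^d$ bounded by $B>1$. For a rearrangement-invariant norm put

$$(1.3)\qquad \kappa_j=\frac{\|I_A\|}{|A|}\quad\text{for }|A|=2^{-2^j},\qquad\qquad \Sigma_n=\sum_{j=1}^n\kappa_j^{-2},$$

where $|A|$ is the Lebesgue measure of $A$. Suppose that $\gamma=2$ and that the norm is dominated by an $L_p$-norm with $p<2$. We prove that every $T$ has an estimator satisfying (1.2) with a remainder of order $1/\Sigma_n$, uniformly on $\mathcal F_B$ (Theorem 2.1). We also construct a $T$ which cannot be estimated faster than $n^{-1/2}+1/\Sigma_n$ (Theorem 2.2).

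Thus differentiability guarantees uniformly consistent estimation exactly when $\sum\kappa_j^{-2}$ diverges. The dividing line lies strictly beyond $L_1$, but only by an iterated logarithm. When $\Sigma_n/\sqrt n\to\infty$, the estimators are efficient and the smoothed bootstrap from a bounded consistent density estimator is valid (Theorem 2.3).

In Section 3 the density is periodic and $s$-Hölder, $\Psi_f$ is bounded in $L_2$, and (1.1) holds in $L_p$ with $1\le p<\gamma<2$. Up to logarithms, the worst-case minimax rate is $n^{-1/2}+n^{-\alpha_1}+n^{-\alpha_2}$ (Theorem 3.1), where

$$(1.4)\qquad \alpha_1=\frac{\gamma s}{2s+d\gamma'/p'},\qquad \alpha_2=\frac{\gamma s+d(\gamma/p-1)}{2s+d},$$

and primes denote conjugate exponents.

### 1.1 Differentiability and optimal rates: some background

It is well known that $\int f^2$ and similar integrals cannot be estimated uniformly without smoothness of $f$. Their optimal rates under smoothness were studied by Bickel and Ritov (1988) and Birgé and Massart (1995). Whole classes of differentiable functionals on a Hilbert space were treated, in Gaussian white noise, by Ibragimov *et al.* (1986) and Nemirovski (2000).

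For general Banach norms, Koltchinskii and Li (2023) obtain bounds of order $n^{-1/2}+\varepsilon_n^\gamma$, where $\varepsilon_n$ is the error of a preliminary estimator in the given norm; see also Chang and Kuchibhotla (2026). Bounds of this form give nothing in Section 2, where $\varepsilon_n$ cannot tend to zero. In Section 3 they give at best the exponent $\gamma s/(2s+d)$, which is smaller than both $\alpha_1$ and $\alpha_2$.

The closest earlier argument is that of Jourdain and Tse (2021). They prove a central limit theorem for functionals of the empirical measure whose derivative is, among other conditions, Hölder of exponent greater than $1/2$ in total variation. They insert the observations one at a time, so that the expansion is applied only to small increments. We borrow this device, and the $L_1$ case of Theorem 2.1 is close to their result. For discrete power sums, the corresponding transition at order $3/2$ appears in Jiao *et al.* (2015).

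For norms stronger than $L_1$ a point mass is no longer an admissible increment, and no bandwidth controls the smoothing error over $\mathcal F_B$. Our main step shows that the Bayes risk changes only by a constant factor if the statistician receives a sequence of shrinking lists which contain the true density. The smoothing can then be adapted to these lists. This step is related to the soft-covering lemma of Wyner (1975).

The lower bounds smooth a maximum by means of a strongly convex penalty, as in Nesterov (2005). Section 3 also uses a comparison of covariance kernels in the spirit of Barankin (1949), and a coding argument of the type used by Nemirovski (2000).

## 2. Bounded densities: optimal rates and smoothed bootstrap validity

All functions are defined on $[0,1]^d$. The letters $C,c$ denote positive constants which do not depend on $n$ or $f$. We use the following assumptions on the norm.

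(N0) $\|\cdot\|$ is a norm on $L_2$ with $\|1\|=1$. The value $\|u\|$ depends only on the distribution of $|u|$, and conditional expectations do not increase it.

(N1) $\|u\|\le C\|u\|_p$ for some $1<p<2$. We write $q=p'>2$.

After normalization, (N0) holds for the Lebesgue, Orlicz and Lorentz norms which are finite on $L_2$. It implies that $\kappa(|A|)=\|I_A\|/|A|$ is a nonincreasing function of $|A|$, so that $1\le\kappa_1\le\kappa_2\le\cdots$. The function $|u|I_A$ is the mean of two functions with modulus $|u|$, so its norm is at most $\|u\|$. Averaging it over $A$ gives

$$(2.1)\qquad \kappa(|A|)\int_A|u|\le\|u\|,\qquad\text{and in particular}\quad \|u\|_1\le\|u\|.$$

DEFINITION 2.1. *A functional $T:L_2\to\mathbb R$ is Lipschitz differentiable, with constant $L$, if there are functions $\Psi_f\in L_2$ such that (1.1) holds with $\gamma=2$ for all $f,g\in L_2$.*

This is a uniform version of the notion that Cuevas and Romo (1997) adapted from Shao (1989). Take $u$ with $\|u\|=\|g-f\|$ and apply (1.1) to the pairs $(f,g)$, $(g,g+u)$ and $(f,g+u)$. This gives $|\int(\Psi_g-\Psi_f)u|\le 6L\|g-f\|\,\|u\|$. Under (N1), therefore,

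$$(2.2)\qquad \|\Psi_g-\Psi_f\|_q\le CL\|g-f\|.$$

The first lemma bounds the remainder at the end point of a martingale. That point need not be close to $f$.

LEMMA 2.1. *Assume (N1), and let $T$ be Lipschitz differentiable with $L=1$. Let $\xi_1,\dots,\xi_n$ be martingale differences for a filtration $(\mathcal A_k)$ with $\mathcal A_0$ trivial, taking finitely many values in $L_2$. Suppose that there are constants $b_k$, with sum $v$, such that*

$$\|\xi_k\|^2\le b_k,\qquad E\Big[\Big(\int\psi\xi_k\Big)^2\,\Big|\,\mathcal A_{k-1}\Big]\le b_k\|\psi\|_2^2\quad(\psi\in L_2).$$

*Then, for $S=\sum\xi_k$ and any $f\in L_2$,*

$$(2.3)\qquad E\|\Psi_{f+S}-\Psi_f\|_2^2\le Cv,$$

$$(2.4)\qquad E\Big(T(f+S)-T(f)-\int\Psi_fS\Big)^2\le Cv^2.$$

PROOF. By subtracting an affine functional we may assume $T(f)=0$ and $\Psi_f=0$. Let $(Z_k)$ be a bounded martingale in a finite-dimensional subspace of $L_2$, with $Z_0$ constant. Apply (1.1) to each increment. The linear terms have mean zero, so

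$$(2.5)\qquad |ET(Z_n)-T(Z_0)|\le\sum_kE\|Z_k-Z_{k-1}\|^2 .$$

Put $S_k=\xi_1+\dots+\xi_k$, $U=\Psi_{f+S}$ and $U_k=E[U\mid\mathcal A_k]$. By orthogonality,

$$D:=E\|U\|_2^2=\|U_0\|_2^2+\sum_kE\|U_k-U_{k-1}\|_2^2 .$$

Let $t>0$ and use (2.5) with $Z_k=f+S_k+tU_k$. Since $T(Z_0)\le t^2\|U_0\|^2$ and $\|\cdot\|\le C\|\cdot\|_2$,

$$ET(f+S+tU)\le 2v+Ct^2D .$$

On the other hand, an expansion at $f+S$, followed by (2.5) with $Z_k=f+S_k$, gives

$$ET(f+S+tU)\ge ET(f+S)+tD-Ct^2D\ge -v+tD-Ct^2D .$$

A small fixed $t$ now yields $D\le Cv$, which is (2.3). The same bound holds for each $S_k$.

By (1.1), $T(f+S)$ differs by at most $v$ from $\sum_k\int\Psi_{f+S_{k-1}}\xi_k$. The terms of this sum are martingale differences, so its second moment is at most $\sum_kb_kE\|\Psi_{f+S_{k-1}}\|_2^2\le Cv^2$. ∎

The second lemma shows that a long list containing the true density is of little help.

LEMMA 2.2. *Let $f$ be drawn from a finitely supported prior $\pi$ on densities with values in $[1/2,B]$. Let $X=(X_1,\dots,X_j)$ be a sample from $f$, and let $W=W_f(X)$ be square integrable. Form a list $\mathcal L$ by inserting $f$, at a uniformly chosen position, among $M-1$ independent draws from $\pi$. Then*

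$$E\operatorname{Var}(W\mid X,\mathcal L)\ge\frac{1-1/M}{1+2(2B)^j/M}\;E\operatorname{Var}(W\mid X).$$

PROOF. Write $\ell_g(x)=\prod_ig(x_i)$ and $\bar\ell=\int\ell_g\,d\pi(g)$. Let $g_1,\dots,g_M$ be independent with law $\pi$, and put $Q=\ell_{g_1}\ell_{g_2}(W_{g_1}-W_{g_2})^2$. A variance is half the mean squared difference of two independent copies, so Bayes' formula gives

$$E\operatorname{Var}(W\mid X)=\frac12\int \frac{EQ(x)}{\bar\ell(x)}\,dx .$$

The list has the law of $(g_1,\dots,g_M)$, and given the list, $f$ is a uniformly chosen entry. The same formula for this uniform prior gives

$$E\operatorname{Var}(W\mid X,\mathcal L)=\frac{M-1}{2M}\int E\,\frac{Q(x)}{M^{-1}\sum_i\ell_{g_i}(x)}\,dx .$$

Since $\ell_g\le(2B)^j\bar\ell$, the conditional mean of the denominator given $g_1,g_2$ is at most $\bar\ell\,(1+2(2B)^j/M)$. Jensen's inequality completes the proof. ∎

THEOREM 2.1. *Assume (N0) and (N1), and let $T$ be Lipschitz differentiable with constant $L$. For every $B>1$ and every $n$ there is an estimator $T_n=T_n(X_1,\dots,X_n)$ such that*

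$$(2.6)\qquad \sup_{f\in\mathcal F_B}E_f\Big(T_n-T(f)-\frac1n\sum_{i=1}^n\bar\Psi_f(X_i)\Big)^2\le \frac{CL^2}{\Sigma_n^{2}} .$$

*The constant $C$ depends only on $B$ and on the norm.*

PROOF. *Step 1: reductions.* It suffices to prove (2.6) with $1/n$ replaced by fixed weights $w_j\ge0$ of sum one. Averaging the estimator over all permutations of the sample then restores equal weights and does not increase the bound.

We may also restrict ourselves to densities $f\ge1/2$. To see this, replace each observation, with probability $1/2$, by an independent uniform point. The new density is $(1+f)/2$, and the functional $g\mapsto T(2g-1)$ has derivative $2\Psi_f$ there. Apply the restricted result to this functional and take conditional expectations given the original sample. The linear term becomes the one in (2.6), and Jensen's inequality preserves the bound.

Finally, an affine functional is estimated with zero remainder by a sample mean. So we assume $T(1)=0$, $\Psi_1=0$ and $L=1$. By (2.2), the functions $g$ and $\Psi_g$, $g\in\mathcal F_B$, are then bounded in $L_q$.

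Put $W_f=T(f)+\sum_jw_j\bar\Psi_f(X_j)$. We shall choose the weights, independently of the prior, so that

$$(2.7)\qquad E\operatorname{Var}(W_f\mid X_1,\dots,X_n)\le C/\Sigma_n^2$$

for every finitely supported prior on densities with values in $[1/2,B]$.

This is enough. The marginal density of the sample is at least $2^{-n}$, so all the Bayes estimators of $W_f$ lie in one closed ball of $L_2[0,1]^{dn}$, which is weakly compact. The Bayes risk is convex and weakly lower semicontinuous in the estimator, and affine in the prior. Under these conditions the minimum over the ball and the supremum over priors can be interchanged (Fan (1953)).

*Step 2: the lists.* Fix a prior and let $M_j=\lceil(4B)^j\rceil$. We generate lists and observations in the order

$$\mathcal L_n,\ X_n,\ \mathcal L_{n-1},\ X_{n-1},\ \dots,\ \mathcal L_1,\ X_1 .$$

Each $X_j$ is a fresh observation from $f$. The list $\mathcal L_j$ has length $M_j$ and is formed as in Lemma 2.2, with $\pi$ replaced by the posterior of $f$ given everything that precedes $\mathcal L_j$.

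Conditionally on what precedes $\mathcal L_j$, only $j$ observations remain. Lemma 2.2 shows that adding $\mathcal L_j$ to the whole sample and the earlier lists multiplies the expected conditional variance by at least $(1-4^{-j})/(1+2^{1-j})$. The infinite product of these factors is positive. Hence

$$(2.8)\qquad E\operatorname{Var}(W_f\mid X_1,\dots,X_n)\le C\,E\operatorname{Var}(W_f\mid X_1,\dots,X_n,\mathcal L_1,\dots,\mathcal L_n).$$

*Step 3: the partitions.* Consider the $2M_j$ functions $g$ and $\Psi_g$ with $g\in\mathcal L_j$. They are bounded in $L_q$ with $q>2$. Truncate them at a suitable level $H=2^{Cj}$ and round them to multiples of $2^{-j}$. Each changes by at most $C2^{-j}$ in $L_2$, and the rounded functions generate a partition with $K\le2^{CjM_j}$ atoms.

The atoms of measure less than $4^{-j}H^{-2}/K$ have total measure at most $4^{-j}H^{-2}$. Attach them to one of the other atoms and redefine the rounded functions accordingly. This costs a further $C2^{-j}$ in $L_2$.

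We obtain a partition $\mathcal P_j$, determined by $\mathcal L_j$. Since $M_j$ grows exponentially, its cells have measure at least $2^{-2^{kj}}$, for an integer $k$ depending only on $B$ and the norm. Let $E_j$ denote averaging over these cells. As $f$ belongs to $\mathcal L_j$,

$$(2.9)\qquad \|f-E_jf\|_2+\|\Psi_f-E_j\Psi_f\|_2\le C2^{-j}.$$

*Step 4: a density estimator which uses the lists.* Let $Y_j$ be the uniform density on the cell of $\mathcal P_j$ containing $X_j$. Then $\|Y_j\|\le\kappa_{kj}$. Define

$$v=\Big(\sum_{j=1}^n\kappa_{kj}^{-2}\Big)^{-1},\qquad w_j=v\kappa_{kj}^{-2},\qquad \hat f=\sum_{j=1}^nw_jY_j .$$

We have $w_j\le v\le\kappa_k^2$ and $\sum w_j^2\kappa_{kj}^2=v$. By monotonicity, $k/v\ge\Sigma_n-k$. Together with $v\le\kappa_k^2$, this gives $v\le C/\Sigma_n$.

Condition on $f$ and write $\hat f=f+S+e$, where

$$S=\sum_j\xi_j,\qquad \xi_j=w_j(Y_j-E_jf),\qquad e=\sum_jw_j(E_jf-f).$$

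The variables $\xi_n,\dots,\xi_1$ are martingale differences with finitely many values, and

$$(2.10)\qquad \int\psi\xi_j=w_j\Big(E_j\psi(X_j)-\int fE_j\psi\Big).$$

Since $f\le B$, Lemma 2.1 applies with $b_j=Cw_j^2\kappa_{kj}^2$. Each of the following differences therefore has root mean square at most $Cv$:

- $T(\hat f)-T(f+S)$, by (1.1) and (2.3), because (2.9) gives $\|e\|_2\le Cv$;
- $T(f+S)-T(f)-\int\Psi_fS$, by (2.4);
- $\int\Psi_fS-\sum_jw_j\bar\Psi_f(X_j)$, by (2.9) and (2.10).

Thus $E(T(\hat f)-W_f)^2\le Cv^2$. Since $T(\hat f)$ is a function of the sample and the lists, (2.8) gives (2.7). ∎

*Remark 1.* The lists occur only in the proof; $T_n$ is a function of the sample alone. They explain the double exponential in (1.3). With $j$ observations left, exponentially many candidates are enough to hide $f$, and resolving these candidates takes doubly exponentially many cells.

Our lower bounds use Le Cam's testing argument. Suppose that $T\le t$ on the support of one prior and $T\ge t+\Delta$ on that of another. If the two mixture laws of the sample are at total variation distance at most $1-c$, then every estimator has maximal absolute risk at least $c\Delta/4$.

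THEOREM 2.2. *Assume (N0) and let $B>1$. There is a convex Lipschitz differentiable functional $T$ such that, for every $n$,*

$$\inf_{T_n}\sup_{f\in\mathcal F_B}E_f|T_n-T(f)|\ge c\,\big(n^{-1/2}+\Sigma_n^{-1}\big).$$

PROOF. Let $r_1,r_2,\dots$ be the Rademacher functions of the first coordinate, and put $y_i(u)=\int ur_i$. Let $\tilde\kappa_0=1$ and $\tilde\kappa_j=\min(\kappa_j,2^j)$. We first show that

$$(2.11)\qquad \#\{i:\ |y_i(u)|>2\|u\|/\tilde\kappa_j\}<32^j,\qquad j\ge0 .$$

For $j=0$ this follows from $|y_i(u)|\le\|u\|$. For $j\ge1$, suppose that there were $32^j$ such indices, and let $\bar r$ be the average of the corresponding functions $\operatorname{sign}(y_i(u))\,r_i$. By Hoeffding's inequality, $|\bar r|>2^{-j}$ only on a set of measure at most $2\exp(-8^j/2)\le2^{-2^j}$. Then (2.1) gives $\int u\bar r\le\|u\|(2^{-j}+1/\kappa_j)$, a contradiction.

Define $\phi(0)=0$ and $\phi(t)=t\tilde\kappa_j^2$ for $256^{-j-1}<t\le256^{-j}$. Let $t_i\in[0,1]$ satisfy $\sum t_i\le2$. Group the indices by the interval containing $t_i$, and in each group separate those counted in (2.11). This gives

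$$(2.12)\qquad \sum_i\phi(t_i)y_i(u)^2\le\Big(4\sum_it_i+\sum_{j\ge0}32^j\,256^{-j}\,4^j\Big)\|u\|^2\le10\|u\|^2 .$$

Let $a=\min(B-1,1/2)$ and $\epsilon_i=1/(4i^2)$, so that $\sum\epsilon_i<1/2$. Put

$$\rho_i(t)=\int_{\epsilon_i}^t\frac{t-\tau}{\phi(\tau)}\,d\tau,\qquad \Lambda_i=\int_{\epsilon_i}^1\frac{d\tau}{\phi(\tau)}\ge\log4,\qquad \lambda_i=\frac{2\Lambda_i}{a}.$$

Each $\rho_i$ is continuous and convex on $[0,1]$, vanishes at $\epsilon_i$, and satisfies $0\le\rho_i(t)\le\epsilon_i+t\Lambda_i$. Our functional is

$$T(f)=\max_wJ(w,f),\qquad J(w,f)=\sum_i\Big(\frac{w_iy_i(f)}{\lambda_i}-\frac{\rho_i(w_i)}{\lambda_i^2}\Big),$$

where $w$ ranges over the nonnegative sequences with $\sum w_i\le1$. This set is compact in the product topology. Since $y_i(f)\to0$, the function $J(\cdot,f)$ is upper semicontinuous on it, so the maximum is attained.

Let $w$ be a maximizer and put $\Psi_f=\sum_iw_ir_i/\lambda_i$. Clearly $T(f+u)\ge T(f)+\int\Psi_fu$. For any other admissible $w'$, put

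$$z_i=(w_i'-w_i)/\lambda_i,\qquad \phi_i=\sup\{\phi(t):t\le\max(w_i,w'_i)\}.$$

We have $\rho_i''=1/\phi$ almost everywhere, and $J(\cdot,f)$ is no larger at $(w+w')/2$ than at $w$. Therefore $J(w',f)\le T(f)-\sum z_i^2/(4\phi_i)$, where terms with $z_i=0$ are omitted. It follows from (2.12) that

$$J(w',f+u)-T(f)-\int\Psi_fu\le\sum_i\Big(z_iy_i(u)-\frac{z_i^2}{4\phi_i}\Big)\le\sum_i\phi_iy_i(u)^2\le10\|u\|^2 .$$

So $T$ is Lipschitz differentiable with $L=10$.

Now $T(1)=0$. Taking $w_i=1/2$, and $w_k=\epsilon_k$ for $k\ne i$, and using $\rho_i(1/2)\le\Lambda_i/2$, we get

$$T(1+ar_i)\ge\frac a{2\lambda_i}-\frac{\Lambda_i}{2\lambda_i^2}=\frac{a^2}{8\Lambda_i}.$$

For $i\le2^n$ we have $\Lambda_i\le(\log256)\sum_{j=0}^n\tilde\kappa_j^{-2}\le C\Sigma_n$. Put the uniform prior on the densities $1+ar_i$, $i\le 2^n$. By orthogonality, the $\chi^2$-divergence of the resulting law of the sample from the uniform law is

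$$(2.13)\qquad 2^{-n}\big((1+a^2)^n-1\big)\le1/4 .$$

The testing argument gives the bound $c/\Sigma_n$.

Finally, $t\mapsto T(1+tr_1)$ increases by a fixed amount over $[0,a]$. Hence it increases by at least $c/\sqrt n$ over one of $\lceil\sqrt n\rceil$ equal subintervals. The laws of the sample at the two end points have bounded Kullback–Leibler divergence, which gives the bound $c/\sqrt n$. ∎

By (2.2), the variance $\sigma_f^2=\int\bar\Psi_f^2f$ is bounded on $\mathcal F_B$. The two theorems thus give the following characterization.

COROLLARY 2.1. *Assume (N0) and (N1), and let $B>1$. Every Lipschitz differentiable functional can be estimated uniformly consistently on $\mathcal F_B$ if and only if $\sum_j\kappa_j^{-2}=\infty$. Every such functional can be estimated uniformly at rate $n^{-1/2}$ if and only if $\liminf\Sigma_n/\sqrt n>0$.*

THEOREM 2.3. *Under the conditions of Theorem 2.1, suppose that $\Sigma_n/\sqrt n\to\infty$, and let $f\in\mathcal F_B$. Then $\sqrt n(T_n-T(f))\to N(0,\sigma_f^2)$ weakly.*

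*Let $\hat f_n$ be a density estimator with $P(\hat f_n\in\mathcal F_B)\to1$ and $\|\hat f_n-f\|_1\to0$ in probability. If $X_1^0,\dots,X_n^0$ are drawn from $\hat f_n$, then, conditionally on the data,*

$$\sqrt n\,\big(T_n(X_1^0,\dots,X_n^0)-T(\hat f_n)\big)\to N(0,\sigma_f^2)\quad\text{weakly, in probability.}$$

PROOF. Let $g_n\in\mathcal F_B$ be any nonrandom sequence tending to $f$ in $L_1$, and hence in $L_2$. By (2.2), $\Psi_{g_n}\to\Psi_f$ in $L_q$. So $\sigma_{g_n}^2\to\sigma_f^2$, and the $q$-th moments of $\bar\Psi_{g_n}$ under $g_n$ are bounded. Lyapounov's theorem (Chebyshev's inequality if $\sigma_f=0$) and (2.6) show that $\sqrt n(T_n-T(g_n))\to N(0,\sigma_f^2)$ under sampling from $g_n$.

The choice $g_n=f$ gives the first claim. The second follows by passing to subsequences along which, almost surely, $\hat f_n\to f$ in $L_1$ and $\hat f_n\in\mathcal F_B$ eventually. ∎

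*Remark 2.* One may resample from an ordinary kernel estimator, wrapped around the cube, whose kernel is a bounded density of compact support. If $h\to0$ and $nh^d/\log n\to\infty$, it is $L_1$-consistent (Devroye and Györfi (1985)). Chernoff's bound for the counts in cubes of side $h$ shows that it lies in $\mathcal F_B$ with probability tending to one, once $B$ is a large enough multiple of $\|f\|_\infty$.

*Remark 3.* If $\kappa_j\to\infty$, it is not enough that $L$ be uniform on bounded sets. Let $\chi$ be smooth and compactly supported, with $\chi=0$ on $[-a/2,a/2]$ and $\chi(a)=1$, and put $T(f)=\sum_i\chi(y_i(f))$. By (2.11), the number of indices with $|y_i(f)|>a/2$ is bounded on each ball of the norm. So (1.1) holds with $\gamma=2$ on each ball. However, $T(1)=0$ and $T(1+ar_i)=1$, and (2.13) excludes uniform consistency.

## 3. Hölder densities and remainders of order less than two

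Let $s>0$ and $B>1$. Denote by $\mathcal H_s$ the class of periodic densities on $[0,1]^d$ whose Hölder norm of order $s$, which includes the supremum norm, is at most $B$.

DEFINITION 3.1. *For $1\le p<\gamma<2$, the class $\mathcal T_{p,\gamma}$ consists of the functionals $T:L_2\to\mathbb R$ for which, for all $f,g\in L_2$, we have $\|\Psi_f\|_2\le1$ and (1.1) holds with $L=1$ and the $L_p$-norm.*

When $\gamma<2$, a perturbation made of a few large jumps has a smaller $\gamma$-th moment than a diffuse one with the same variance. We shall therefore work with artificial Poisson data which have this feature. The next lemma transfers the resulting risk bound to the real sample.

LEMMA 3.1. *Let $\psi_\lambda$ be finitely many bounded orthonormal functions. Let $\mathcal F\subset\mathcal F_B$ be a class on which $\theta_\lambda=\int f\psi_\lambda$ satisfies $|\theta_\lambda|\le\beta_\lambda$, with $\beta_\lambda>0$. Suppose that $T$ maps $\mathcal F$ into an interval of length $D$. Put $\nu=n/(4B)$, and let $V=(V_\lambda)$ have independent Poisson coordinates with means*

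$$\mu_\lambda=\nu\beta_\lambda(2\beta_\lambda+\theta_\lambda).$$

*Let $X'$ be an independent sample of size $\lfloor n/2\rfloor$ from $f$. Let $\Phi(V,X')$ be a statistic such that $\|\Phi(V,\cdot)\|_2$ grows at most polynomially in $V$. Then there is an estimator $T_n(X_1,\dots,X_n)$ such that, for all $f\in\mathcal F$,*

$$E_f(T_n-T(f))^2\le 2E_f(\Phi-T(f))^2+n^{-1}+D^2e^{-cn}.$$

PROOF. Suppose first that, besides $X'$, we have an independent sample whose size is Poisson with mean $n/4$. For a real vector $z=(z_\lambda)$ define

$$\Phi_z=\prod_\lambda\Big(1+\frac{z_\lambda}{\nu\beta_\lambda}\Big)^{V_\lambda}e^{-2\beta_\lambda z_\lambda},\qquad H_z=\prod_i\Big(1+\frac4n\sum_\lambda z_\lambda\psi_\lambda(X_i)\Big),$$

where the second product runs over the Poisson sample. The Poisson generating function gives

$$E\Phi_z\Phi_{\tilde z}=e^{(z+\tilde z)\cdot\theta}e^{z^\top\Gamma_1\tilde z},\qquad EH_zH_{\tilde z}=e^{(z+\tilde z)\cdot\theta}e^{z^\top\Gamma_2\tilde z}.$$

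Here $\Gamma_1$ is diagonal with entries $\mu_\lambda/(\nu\beta_\lambda)^2\ge1/\nu$, and $\Gamma_2$ has entries $(4/n)\int\psi_\lambda\psi_{\lambda'}f$. Since $f\le B$, we have $0\le\Gamma_2\le I/\nu\le\Gamma_1$ as quadratic forms. By Schur's product theorem, the kernel $e^{z^\top\Gamma_2\tilde z}\big(e^{z^\top(\Gamma_1-\Gamma_2)\tilde z}-1\big)$ is positive semidefinite. As $\Phi_0=H_0=1$, it follows that

$$(3.1)\qquad E\Big(\sum_jc_jH_{z_j}-t\Big)^2\le E\Big(\sum_jc_j\Phi_{z_j}-t\Big)^2$$

for all finite linear combinations and all real $t$.

Let $Q$ be the product of Poisson laws with means $3\nu\beta_\lambda^2$. The $\Phi_z$ span a dense subspace of $L_2(Q)$, because a function orthogonal to all of them has an identically zero generating function. Moreover, all the laws of $(V,X')$ are bounded by one multiple of the product of $Q$ and Lebesgue measure. So there is a finite sum $\sum c_j(X')\Phi_{z_j}$ whose mean squared distance from $\Phi$ is at most $1/(2n)$ for every $f\in\mathcal F$.

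Use $\sum c_j(X')H_{z_j}$ as an estimator, apply (3.1) given $X'$ with $t=T(f)$, and project onto the given interval. If the Poisson size exceeds $n/2$, which has probability at most $e^{-cn}$, report a fixed point of the interval instead. Averaging over the Poisson size gives $T_n$. ∎

THEOREM 3.1. *Let $1\le p<\gamma<2$ and $s>0$, and put $\rho_n=n^{-\alpha_1}+n^{-\alpha_2}$ with the exponents (1.4). For all large $n$,*

$$c\Big(n^{-1/2}+\frac{\rho_n}{\sqrt{\log n}}\Big)\le\sup_{T\in\mathcal T_{p,\gamma}}\ \inf_{T_n}\ \sup_{f\in\mathcal H_s}\big(E_f(T_n-T(f))^2\big)^{1/2}\le C\big(n^{-1/2}+\rho_n\log n\big).$$

PROOF. We use an orthonormal basis formed by the constant $1$ and periodized, compactly supported wavelets $\psi_\lambda$ of regularity greater than $s$. Level $l$ has $N_l\asymp2^{ld}$ members. On $\mathbb R^N$ write $|u|_p=(N^{-1}\sum|u_\lambda|^p)^{1/p}$ and $\langle u,\tilde u\rangle=N^{-1}\sum u_\lambda\tilde u_\lambda$. Let $\Theta_l(g)$ be the vector of the numbers $N_l^{1/2}\int g\psi_\lambda$ at level $l$. The following facts are standard (Giné and Nickl (2016), Chapter 4):

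- $\|\psi_\lambda\|_p\le CN_l^{1/2-1/p}$ and $|\Theta_l(g)|_p\le C\|g\|_p$;
- for $f\in\mathcal H_s$, the coefficients at level $l$ are bounded by $\beta_l=CN_l^{-1/2}2^{-ls}$;
- for $f\in\mathcal H_s$, the projection $\Pi$ onto the constants and the levels $l\le J$ satisfies $\|f-\Pi f\|_\infty\le C2^{-Js}$;
- a single-level sum $N_l^{-1/2}\sum u_\lambda\psi_\lambda$ has Hölder norm at most $C2^{ls}|u|_\infty$.

*Upper bound.* Choose $J$ with $2^J\asymp n^{1/(2s+d\gamma'/p')}$. We apply Lemma 3.1 to the wavelets of levels $l\le J$. Define

$$\tilde f=1+\sum_\lambda\Big(\frac{V_\lambda}{\nu\beta_l}-2\beta_l\Big)\psi_\lambda=\Pi f+S,\qquad S=\sum_\lambda\xi_\lambda\psi_\lambda,\qquad \xi_\lambda=\frac{V_\lambda-\mu_\lambda}{\nu\beta_l}.$$

Let $\Phi$ be $T(\tilde f)$ plus the mean of $\Psi_{\tilde f}-\Pi\Psi_{\tilde f}$ over the sample $X'$. Given $V$, its variance is at most $C/n$. Its conditional mean is $T(\tilde f)+\int\Psi_{\tilde f}(f-\Pi f)$, which by (1.1) is within $C2^{-Js\gamma}\le Cn^{-\alpha_1}$ of $T(f+S)$. It remains to compare $T(f+S)$ with $T(f)$.

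Put $m_l=\nu\beta_l^2$, so that $m_l\le\mu_\lambda\le3m_l$, and let

$$v_l=N_l\Big(\frac{N_l^{1/2-1/p}}{\nu\beta_l}\Big)^\gamma\min(m_l^{\gamma/2},m_l).$$

For $1\le t\le4$, the moment $E|V_\lambda-\mu_\lambda|^t$ is at most $Cm_l^{t/2}$ if $m_l\ge1$, and at most $Cm_l$ otherwise. Also $N_lm_l\asymp n2^{-2ls}\ge c$ for $l\le J$. Summing over level $l$, we get

$$(3.2)\qquad \sum_\lambda E\|\xi_\lambda\psi_\lambda\|_p^\gamma\le Cv_l,\qquad \sum_\lambda E\|\xi_\lambda\psi_\lambda\|_p^{2\gamma}\le Cv_l^2 .$$

Substitution gives

$$v_l\asymp N_l^{1+\gamma/p'-\gamma/2}\,n^{-\gamma/2}\quad(m_l\ge1),\qquad v_l\asymp N_l^{\gamma/p'}\,2^{-ls(2-\gamma)}\,n^{1-\gamma}\quad(m_l<1).$$

The first expression increases with $l$, and the second is monotone in $l$. At the transition, where $2^l\asymp n^{1/(2s+d)}$, both are of order $n^{-\alpha_2}$. At $l=J$ the second is of order $n^{-\alpha_1}$. Hence $v:=\sum_{l\le J}v_l\le C\rho_n\log n$.

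Adding the independent terms of $S$ one at a time, as in (2.5), gives $|ET(f+S)-T(f)|\le Cv$. For the variance, let $S^\lambda=S-\xi_\lambda\psi_\lambda$, and let $\xi'_\lambda$ be an independent copy of $\xi_\lambda$. By the Efron–Stein inequality,

$$\operatorname{Var}T(f+S)\le\sum_\lambda E\big(T(f+S^\lambda+\xi_\lambda'\psi_\lambda)-T(f+S^\lambda)\big)^2 .$$

Expand both values of $T$ at $f+S$. Their difference is $\xi'_\lambda\int\Psi_{f+S}\psi_\lambda$, with an error at most $2(|\xi_\lambda|+|\xi_\lambda'|)^\gamma\|\psi_\lambda\|_p^\gamma$. Since $E\xi_\lambda'^2\le3/\nu$, Bessel's inequality and (3.2) bound the variance by $C(n^{-1}+v^2)$. Lemma 3.1 completes the upper bound.

*Lower bound.* A linear functional gives the term $n^{-1/2}$. For the other terms, fix $p_1\in\{p,\gamma\}$ with $p_1>1$, and put

$$r=\gamma'>2,\qquad q_1=p_1'\ge r,\qquad q_0=2q_1/r\in[2,q_1).$$

Take a large level $l$, and write $N=N_l$, $k=\lceil N^{r/q_1}\rceil$ and $\tau=2\sqrt{\log N}$. In this part $\|\cdot\|$ is the Euclidean norm of $\mathbb R^k$.

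Bennett *et al.* (1975) show that, for $2\le q_0<\infty$, there is an $N\times k$ matrix $A$ of signs whose norm from $\ell_2$ to $\ell_{q_0}$ is at most $C\max(N^{1/q_0},k^{1/2})$. For our $k$ this means

$$(3.3)\qquad |Az|_2\le|Az|_{q_0}\le C\|z\|,\qquad z\in\mathbb R^k.$$

We first choose a code. Let $a\sim N(0,I/k)$, so that each coordinate of $Aa$ is standard normal. Then $E|Aa|_1=\sqrt{2/\pi}$ and $E|Aa|_1^2\le1$. The Paley–Zygmund inequality gives $P(|Aa|_1\ge0.4)\ge0.15$. Hence, for large $N$, the event

$$|Aa|_1\ge0.4,\qquad\|a\|\le4,\qquad|Aa|_\infty\le\tau$$

has probability at least $0.05$. Draw independent vectors $a_\omega$, $\omega\in\{0,1\}^m$, conditioned on this event, and put $u_\omega=\operatorname{sign}(Aa_\omega)$. For a fixed sign vector $u$, the normal variable $\langle u,Aa\rangle$ has variance at most $C/k$, by (3.3). So if $m=\lfloor ck\rfloor$ with $c$ small, a union bound provides a choice for which

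$$\langle u_\omega,Aa_\omega\rangle\ge0.4,\qquad\langle u_\omega,Aa_{\omega'}\rangle\le0.1\quad(\omega\ne\omega').$$

For $\delta=c2^{-ls}$ with $c$ small, the functions $f_\omega=1+\delta N^{-1/2}\sum_\lambda u_{\omega\lambda}\psi_\lambda$ belong to $\mathcal H_s$. Choose the smallest $l$ with $n\delta^2\le m/8$. Then $2^l\asymp n^{1/(2s+dr/q_1)}$.

If $\omega$ is uniform, its mutual information with the sample is at most $n\max\|f_\omega-1\|_2^2\le m/8$. Its digits are independent, so some digit $\omega_t$ has information at most $1/8$. By Pinsker's inequality, the laws of the sample given $\omega_t=0$ and given $\omega_t=1$ are at total variation distance at most $1/2$.

We now construct a functional which reads this digit. Let $\mathcal C$ be the convex hull of $\{a_\omega:\omega_t=1\}$, and define

$$R(a)=\|a\|^2+\frac1k\sum_\lambda\big(|(Aa)_\lambda|-\tau\big)_+^r,\qquad G(u)=\max_{a\in\mathcal C}\big\{\langle u,Aa\rangle-0.01R(a)\big\}.$$

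Since $R(a_\omega)\le16$, we have $G(u_\omega)\ge0.24$ if $\omega_t=1$. If $\omega_t=0$, then $G(u_\omega)\le0.1$.

The function $x\mapsto(|x|-\tau)_+^r$ is convex. Its symmetric second difference with step $h\ge8\tau$ is at least $ch^r$, because its second derivative is at least $ch^{r-2}$ on half of any interval of length $h$. Write $Az=b+b'$, where $b$ keeps the coordinates of modulus at least $8\tau$. Using $r\le q_1$ and (3.3),

$$|b|_{q_1}^r\le\frac2k\sum_\lambda|b_\lambda|^r,\qquad |b'|_{q_1}^r\le\big((8\tau)^{q_1-q_0}|Az|_{q_0}^{q_0}\big)^{r/q_1}\le C\tau^{r-2}\|z\|^2 .$$

Consequently,

$$R(a+z)+R(a-z)-2R(a)\ge2\|z\|^2+\frac ck\sum_\lambda|b_\lambda|^r\ge c\tau^{2-r}|Az|_{q_1}^r .$$

Let $a$ attain the maximum in $G(u)$. The midpoint comparison used for Theorem 2.2 now gives, for every $\tilde u$,

$$0\le G(u+\tilde u)-G(u)-\langle\tilde u,Aa\rangle\le\sup_{x\ge0}\big(x|\tilde u|_{p_1}-c\tau^{2-r}x^r\big)=C\tau^{2-\gamma}|\tilde u|_{p_1}^\gamma .$$

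Also $|Aa|_2\le C$ on $\mathcal C$, and $|\tilde u|_{p_1}\le N^{1/p-1/p_1}|\tilde u|_p$. Hence, for a small $c$, the functional

$$T(g)=c\,\tau^{\gamma-2}N^{\gamma/p_1-\gamma/p}\,\delta^\gamma\,G\big(\Theta_l(g)/\delta\big)$$

belongs to $\mathcal T_{p,\gamma}$. As $\Theta_l(f_\omega)=\delta u_\omega$, the testing argument bounds its minimax risk below by $c\,\tau^{\gamma-2}N^{\gamma/p_1-\gamma/p}\delta^\gamma$.

For $p_1=\gamma$ this is at least $cn^{-\alpha_2}/\sqrt{\log n}$. For $p_1=p>1$ it is at least $cn^{-\alpha_1}/\sqrt{\log n}$. If $p=1$, then $\alpha_1=\gamma/2$, and that term is dominated by $n^{-1/2}$. ∎

*Remark 4.* Both exponents occur, since $\alpha_1<\alpha_2$ exactly when $(2-\gamma)s<\gamma d/p'$. Put

$$s^*=\frac{d}{2(\gamma-1)}\max\Big(\frac{\gamma'}{p'},\ 3-\frac{2\gamma}p\Big).$$

All the functionals in $\mathcal T_{p,\gamma}$ have root-$n$ estimators if $s>s^*$, and no root-$n$ bound holds uniformly over the class if $s<s^*$. Bounding the remainder by the error of a density estimator requires the stronger condition $s\ge d/(2(\gamma-1))$.

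## 4. Examples and closing comments

### 4.1 The usual norms and an Orlicz scale

For $L_1$ we have $\Sigma_n=n$, so the remainder in (2.6) is of order $1/n$ in every dimension. For $L_p$ with $1<p\le2$, and for the Orlicz spaces $L(\log L)^b$ with $b>0$, the $\kappa_j$ grow at least geometrically. Theorem 2.2 then gives a Lipschitz differentiable functional with no uniformly consistent estimator on $\mathcal F_B$.

Now take an Orlicz norm whose Young function is of order $t(\log\log t)^b$ at infinity, with $b\ge0$. Conditions (N0) and (N1) hold after normalization, and $\kappa_j\asymp j^b$. The minimax error of the hardest functional has the following order.

| Range of $b$ | Order of the error on $\mathcal F_B$ |
|---|---|
| $0\le b\le1/4$ | $n^{-1/2}$ |
| $1/4<b<1/2$ | $n^{-(1-2b)}$ |
| $b=1/2$ | $1/\log n$ |
| $b>1/2$ | $1$ |

Theorem 2.3 applies when $b<1/4$.

### 4.2 Some functionals, and the entropy

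Let $K$ be bounded and measurable, and let $\varphi$ have a bounded second derivative. Taylor's formula shows that

$$\iint K(x,y)f(x)f(y)\,dx\,dy\qquad\text{and}\qquad\int\varphi\Big(\int K(x,y)f(y)\,dy\Big)dx$$

are Lipschitz differentiable in $L_1$. For a finite partition $(A_j)$, the functional $\sum_j\varphi_j(\int_{A_j}f)$ is a fixed multiple of a member of $\mathcal T_{1,\gamma}$ whenever the $\varphi_j'$ are uniformly bounded and uniformly $(\gamma-1)$-Hölder. The multiple does not depend on the number of cells.

Cuevas and Romo (1997) mention the entropy as a candidate for the $L_1$ approach. In the uniform sense of Definition 2.1 the answer is negative. The integral $\int f\log f$ vanishes at $f=1$ and takes one positive value at all the densities $1+ar_i$. By (2.13), it has no uniformly consistent estimator on $\mathcal F_B$. So it cannot agree on $\mathcal F_B$ with a Lipschitz differentiable functional, for any norm satisfying (N0), (N1) and $\sum\kappa_j^{-2}=\infty$.

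### 4.3 Open points

The estimator of Theorem 2.1 comes from a minimax theorem, and that of Theorem 3.1 from an approximation argument. We do not give practical algorithms for them. The logarithmic gap in Theorem 3.1 also remains open, as does the analogue of Corollary 2.1 for remainders of order other than two.
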